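\documentclass[hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient-type subspace iteration with exact line search:\\
a gap-independent basin, the sharp rate,\\ and global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Riemannian gradient method with exact line search for computing the dominant invariant subspace of a symmetric matrix. Alimisis, Saad and Vandereycken proved that it converges linearly from distance $\bigO(\kappa^{-1/2})$, where $\kappa$ is the ratio of the spectral spread to the spectral gap. The radius is enlarged here to $\pi/4$, for every gap and every dimension. On this neighbourhood a non-asymptotic bound is proved with the factor $((\kappa-1)/(\kappa+1))^2$, which is best possible. The main ingredients are an exact Sylvester equation for the gradient and an a priori bound for the optimal step. In addition, the method is shown to converge with the same factor from almost every initial subspace, under an explicit generic condition on the spectrum. This condition is not needed if the line search stops at the first stationary point. An example shows that the method can fail from an initial guess for which subspace iteration converges.
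\end{abstract}

\textbf{AMS:} 15A18, 65F15, 65K10

\section{Introduction}

Many eigenvalue computations start from a subspace that is already a rough approximation of the desired one. This is the situation in subspace tracking and in self-consistent field iterations, where the answer for one matrix serves as the initial guess for the next. It is then important to know how rough the approximation is allowed to be. For classical subspace iteration, a small spectral gap slows down convergence but puts no restriction on the initial guess.

Alimisis, Saad and Vandereycken~\cite{ASV} developed, as an alternative, a gradient method on the Grassmann manifold with an inexpensive exact line search. It needs no information on the spectrum. Let $\kappa$ be the spectral spread divided by the spectral gap. Their main result~\cite[Theorem~8]{ASV} states that, from an initial guess within distance $\frac2\pi\kappa^{-1/2}$ of the dominant subspace, the error in the objective function decays with the factor $1-4/(5\pi^2\kappa)\approx1-0.08/\kappa$. The guarantee thus covers fewer initial guesses as the problem gets harder. The factor is also far from the classical asymptotic factor $\gamma=((\kappa-1)/(\kappa+1))^2\approx 1-4/\kappa$ that is observed in their experiments.

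One may ask whether these two limitations belong to the method or to its analysis. The difficulty is that an exact line search can take long steps, and that a decrease of the objective function says little about the distance to the solution when the gap is small. This paper removes both limitations without changing the method. Theorem~\ref{thm:local} gives the radius $\pi/4$ and the sharp factor $\gamma$, with explicit constants. Theorem~\ref{thm:global} shows that for generic spectra almost every initial guess leads to the dominant subspace, with the same factor.

Several related results should be mentioned. For a single vector, the line search is a Rayleigh--Ritz projection and sharp estimates are classical~\cite{KS}. Sharp block estimates are known for a more expensive method, which performs a Rayleigh--Ritz projection on a space of twice the dimension~\cite{NZ}. Steepest descent along geodesics converges linearly from any distance below $\pi/2$ if it uses short steps, chosen from the spectral spread and the initial distance~\cite{AV}. That argument does not cover a line search and does not give the factor $\gamma$. The accelerated method in~\cite{AVV} has a better dependence on the gap, but it needs to know the gap and its radius shrinks with it. Recently, Wang, Hu and Wai~\cite{WHW} found the sharp gradient dominance constant for this problem and used it to analyze an incremental method with prescribed steps. Finally, almost sure avoidance of saddle points is known for constant steps~\cite{Lee} and for a modified backtracking rule whose steps eventually become constant~\cite{MB}. The steps of an exact line search do not have this property.

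The first part of the paper derives bounds for the line search and uses them to prove the local result. The second part treats global convergence. An algebraic argument is deferred to the appendix.

\section{Background and notation}

This section fixes the notation, recalls the method of~\cite{ASV}, and establishes two properties of its line search.

\subsection{Notation and assumptions}

Let $A\in\RR^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le p<n$. We assume $\delta=\lambda_p-\lambda_{p+1}>0$ and set
\[
L=\lambda_1-\lambda_n,\qquad \kappa=\frac L\delta,\qquad
\gamma=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad m=\min(p,n-p).
\]
A point of the Grassmann manifold $\Gr(n,p)$ is identified with an orthonormal basis $X\in\RR^{n\times p}$, and $X_\perp$ is an orthonormal basis of its complement. The Frobenius inner product and norm are written $\ip\cdot\cdot$ and $\|\cdot\|$. The objective function
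\[
\phi(X)=-\tfrac12\Tr(X^TAX)
\]
attains its minimum $\phi^*$ at the dominant subspace $V_\alpha$. We write $e(X)=\phi(X)-\phi^*$.

Let $\theta_1\le\dots\le\theta_p$ be the principal angles between $X$ and $V_\alpha$, so that $\dist(X,V_\alpha)^2=\sum\theta_i^2$. We will measure the position of $X$ by
\[
\psi(X)=-\log|\det(V_\alpha^TX)|=-\sum_{i=1}^p\log\cos\theta_i .
\]
This determinant has been used before as a measure of progress in subspace estimation~\cite{ZB}. The function $s\mapsto-\log\cos\sqrt s$ is convex and vanishes at zero. Hence
\begin{equation}\label{eq:ball}
\dist(X,V_\alpha)\le\pi/4\quad\Longrightarrow\quad\psi(X)\le\tfrac12\log2 .
\end{equation}

Write $A-\lambda_{p+1}I=A_+-A_-$, where $A_\pm$ are positive semidefinite, the range of $A_+$ lies in $V_\alpha$, and $A_-V_\alpha=0$. Then $A_+\succeq\delta V_\alpha V_\alpha^T$ and $\|A_+\|_2+\|A_-\|_2=L$. Since $2e(X)=\Tr A_+-\Tr(X^T(A_+-A_-)X)$, we have
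\begin{equation}\label{eq:error}
2e(X)=\Tr(X_\perp^TA_+X_\perp)+\Tr(X^TA_-X),
\end{equation}
which gives the familiar bounds
\begin{equation}\label{eq:growth}
\delta\sum\sin^2\theta_i\le2e(X)\le L\sum\sin^2\theta_i .
\end{equation}

\subsection{The gradient method}

The Riemannian gradient of $\phi$ is $G=-(I-XX^T)AX$. A step of size $\mu$ leads to
\[
X(\mu)=(X-\mu G)(I+\mu^2G^TG)^{-1/2}.
\]
The \emph{gradient method with exact line search}~\cite[Algorithm~2]{ASV} sets $X_{k+1}=X_k(\mu_k)$, where $\mu_k$ is any global minimizer of $\phi(X_k(\mu))$ over $\mu\ge0$. If the gradient $G_k$ vanishes, the iteration stays at $X_k$. When discussing a single step we assume $G\ne0$.

We recall the formulas for the line search from~\cite{ASV}. Let $-G=\sum_i\sqrt{\beta_i}\,u_iv_i^T$ be a singular value decomposition with $\beta_i>0$. It has at most $m$ terms. Put
\[
x_i=Xv_i,\qquad d_i=x_i^TAx_i-u_i^TAu_i\in[-L,L].
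\]
The vectors $x_i,u_i$ form an orthonormal system and $u_i^TAx_i=\sqrt{\beta_i}$. The step rotates each $x_i$ towards $u_i$ by the angle $\arctan(\mu\sqrt{\beta_i})$. Therefore the gain $h(\mu)=2(\phi(X)-\phi(X(\mu)))$ satisfies
\begin{equation}\label{eq:h}
h(\mu)=\sum_i\frac{\beta_i(2\mu-d_i\mu^2)}{1+\beta_i\mu^2},\qquad
h'(\mu)=2\sum_i\frac{\beta_i(1-d_i\mu-\beta_i\mu^2)}{(1+\beta_i\mu^2)^2}.
\end{equation}
Let $\xi_i$ be the positive root of $1-d_i\mu-\beta_i\mu^2$. The function $h$ increases on $[0,\min\xi_i]$ and decreases beyond $\max\xi_i$. So its maximum is attained, and all positive zeros of $h'$ lie in $[\min\xi_i,\max\xi_i]$.

\subsection{Bounds for the line search}

Although $h$ can have several local maxima, it can be compared with a single quadratic polynomial. Define
\[
s_0=\sum_i\beta_i\xi_i,\qquad s_1=\sum_i\beta_i=\|G\|^2,\qquad s_2=\sum_i\beta_i/\xi_i,
\]
and
\[
Q(\mu)=\sum_i\frac{\beta_i}{\xi_i}(\mu-\xi_i)^2=s_0-2s_1\mu+s_2\mu^2 .
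\]

\begin{lemma}\label{lem:model}
For all $\mu\ge0$,
\begin{equation}\label{eq:sandwich}
s_0-Q(\mu)\le h(\mu)\le s_0-\frac{Q(\mu)}{1+\mu^2\|G\|_2^2}.
\end{equation}
Moreover, $s_0\le2e(X)$ and $1/\xi_i\le x_i^TA_+x_i+u_i^TA_-u_i\le L$.
\end{lemma}

\begin{proof}
Substituting $d_i=1/\xi_i-\beta_i\xi_i$ shows that the $i$th term of $h$ equals
\[
\beta_i\xi_i-\frac{\beta_i(\mu-\xi_i)^2}{\xi_i(1+\beta_i\mu^2)} .
\]
This proves~\eqref{eq:sandwich}. It also shows that the unit vector $\hat x_i$ in the direction of $x_i+\xi_i\sqrt{\beta_i}u_i$ has Rayleigh quotient $x_i^TAx_i+\beta_i\xi_i$. Replacing every $x_i$ by $\hat x_i$ gives a subspace with objective value $\phi(X)-s_0/2\ge\phi^*$. Hence $s_0\le2e(X)$.

Finally, $\hat x_i^TA_+\hat x_i$ is at most the trace $x_i^TA_+x_i+u_i^TA_+u_i$ of the compression of $A_+$ to the plane of $x_i$ and $u_i$. Thus
\[
1/\xi_i=\hat x_i^TA\hat x_i-u_i^TAu_i
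\le\hat x_i^TA_+\hat x_i-u_i^T(A_+-A_-)u_i\le x_i^TA_+x_i+u_i^TA_-u_i.\qedhere
\]
\end{proof}

In particular, the optimal step is at least $1/L$. The next lemma limits how long it can be. It holds at every point of the manifold.

\begin{lemma}\label{lem:step}
The step $\mu$ of the exact line search satisfies
\[
\mu\|G\|^2\le e(X)\Big(1+\sqrt{1+\mu^2\|G\|_2^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $x=\mu^2\|G\|_2^2$, $\bar\mu=s_1/s_2$ and $y=s_1^2/s_2$. Then $Q(\bar\mu)=s_0-y\ge0$ and $Q(\mu)=Q(\bar\mu)+(\mu s_1-y)^2/y$. Since $h(\mu)\ge h(\bar\mu)$, the bounds~\eqref{eq:sandwich} give $Q(\mu)\le(1+x)Q(\bar\mu)$, that is,
\[
(\mu s_1-y)^2\le x\,y(s_0-y).
\]
By the Cauchy--Schwarz inequality and $(y-s_0/2)^2+y(s_0-y)=s_0^2/4$,
\[
\mu s_1\le\frac{s_0}2+\Big(y-\frac{s_0}2\Big)+\sqrt x\sqrt{y(s_0-y)}\le\frac{s_0}2\big(1+\sqrt{1+x}\big).
\]
It remains to use $s_0\le2e(X)$.
\end{proof}

\section{Convergence from a gap-independent neighbourhood}

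We first bound the error reduction of one step in terms of the largest principal angle. We then show that the line search keeps this angle under control.

\subsection{Decrease of the objective function}

Suppose $\theta_p<\pi/2$. Then $V_\alpha$ is spanned by $X+X_\perp Z$ for a unique matrix $Z$, whose nonzero singular values are the nonzero $\tan\theta_i$. Let $B=X_\perp^TAX$, so that $G=-X_\perp B$. The following lemma shows that $Z$, $B$ and $e(X)$ are related exactly as the error, the residual and the energy of a positive definite linear system.

\begin{lemma}\label{lem:sylvester}
Let $\theta_p<\pi/2$, $F_1=X^TA_+X$ and $F_2=X_\perp^TA_-X_\perp$. The self-adjoint operator $\mathcal S(Y)=YF_1+F_2Y$ has its spectrum in $[\delta\cos^2\theta_p,L]$, and
\[
B=\mathcal S(Z),\qquad 2e(X)=\ip ZB,\qquad s_2\le\ip B{\mathcal S(B)} .
\]
\end{lemma}

\begin{proof}
The statement on the spectrum follows from $F_1\succeq\delta\cos^2\theta_p\,I$, $F_2\succeq0$ and $\|F_1\|_2+\|F_2\|_2\le L$. Since the range of $A_+$ lies in $V_\alpha$, we have $X_\perp^TA_+=ZX^TA_+$. Since $A_-V_\alpha=0$, we have $A_-X=-A_-X_\perp Z$. Therefore
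\[
B=X_\perp^TA_+X-X_\perp^TA_-X=ZF_1+F_2Z,
\]
and~\eqref{eq:error} becomes $2e(X)=\Tr(ZF_1Z^T)+\Tr(Z^TF_2Z)=\ip ZB$. Finally,
\[
\ip B{\mathcal S(B)}=\sum_i\beta_i(x_i^TA_+x_i+u_i^TA_-u_i)\ge s_2
\]
by Lemma~\ref{lem:model}.
\end{proof}

The identity $2e(X)=\ip ZB$ is a variant of the computation behind weak-quasi-convexity in~\cite{AV}. The lemma also contains the inequality $\|G\|^2\ge2\delta\cos^2\theta_p\,e(X)$ of~\cite{WHW}. The additional point here is that the same operator controls the line search.

\begin{proposition}\label{prop:rate}
If $\theta_p<\pi/2$, then the step $\mu$ of the exact line search satisfies
\[
e(X(\mu))\le\Big(\frac{\kappa-\cos^2\theta_p}{\kappa+\cos^2\theta_p}\Big)^2e(X).
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:sandwich}, $h(\mu)\ge h(s_1/s_2)\ge s_1^2/s_2$. With $\ell=\delta\cos^2\theta_p$, Lemma~\ref{lem:sylvester} gives
\[
1-\frac{e(X(\mu))}{e(X)}=\frac{h(\mu)}{2e(X)}
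\ge\frac{\|B\|^4}{\ip B{\mathcal S(B)}\ip B{\mathcal S^{-1}(B)}}\ge\frac{4\ell L}{(\ell+L)^2}.
\]
The last step is the Kantorovich inequality for a self-adjoint operator with spectrum in $[\ell,L]$; see, e.g.,~\cite{LY}.
\end{proof}

\subsection{Linear convergence with the sharp factor}

In~\cite{ASV} the angles are bounded through the function values, which costs a factor $\sqrt\kappa$ in the radius. We avoid this loss by showing that $\psi$ itself decreases.

\begin{proposition}\label{prop:psi}
If $\psi(X)\le\frac12\log2$, then the step $\mu$ of the exact line search satisfies
\[
\psi(X(\mu))\le\psi(X)-\tfrac15\mu\,e(X)\le\psi(X)-\frac{e(X)}{5L}.
\]
\end{proposition}

\begin{proof}
Put $T=\mu B$. The subspaces $V_\alpha$ and $X(\mu)$ have the orthonormal bases $(X+X_\perp Z)(I+Z^TZ)^{-1/2}$ and $(X+X_\perp T)(I+T^TT)^{-1/2}$. Hence
\begin{equation}\label{eq:dpsi}
\psi(X)-\psi(X(\mu))=\log|\det(I+Z^TT)|-\tfrac12\log\det(I+T^TT).
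\end{equation}
Let $w=\mu e(X)$, $t=\|T\|^2$ and $x=\|T\|_2^2\le t$. Lemma~\ref{lem:step} states that $t\le w(1+\sqrt{1+x})$. Using $\sqrt{1+x}\le1+x/2$, respectively $x\le t$, we obtain
\begin{equation}\label{eq:t}
t\le2w+\tfrac12wx\qquad\text{and}\qquad 1+t\le(1+w)^2 .
\end{equation}
By assumption, $1+\|Z\|^2\le\det(I+Z^TZ)=\exp(2\psi(X))\le2$. Lemma~\ref{lem:sylvester} then gives $2w=\ip ZT\le\sqrt t$. Together with~\eqref{eq:t}, this yields $w\le2/3$ and $\sqrt t\le4/3$.

We now bound the first determinant in~\eqref{eq:dpsi}. Let $\zeta_j$ be the eigenvalues of $Z^TT$. Let $a$ and $-b$ be the sums of the positive and of the negative numbers among the $\operatorname{Re}\zeta_j$. Then $a-b=2w$. The sum of the $|\zeta_j|$ is at most the sum of the singular values of $Z^TT$, so $a+b\le\|Z\|\|T\|\le\sqrt t$. In particular $b\le2/3$, and
\begin{align*}
|\det(I+Z^TT)|&\ge\prod_j(1+\operatorname{Re}\zeta_j)\ge(1+a)(1-b)\\
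&=(1+w)^2-\tfrac14(a+b)^2\ge1+\tfrac32w+\tfrac34w^2 .
\end{align*}
For the second determinant we treat the largest singular value separately:
\[
\log\det(I+T^TT)\le t-x+\log(1+x)\le2w-(1-\tfrac w2)x+\log(1+x).
\]
The right-hand side is largest for $1+x=(1-w/2)^{-1}$, where it equals $\frac32w-\log(1-w/2)$. Thus~\eqref{eq:dpsi} is at least
\[
f(w)=\log\big(1+\tfrac32w+\tfrac34w^2\big)-\tfrac34w+\tfrac12\log\big(1-\tfrac w2\big).
\]
Each term is concave on $[0,2/3]$. Moreover, $f(0)=0$ and $f(\frac23)=\log\frac73-\frac12-\frac12\log\frac32>0.14>\frac2{15}$. Hence $f(w)\ge w/5$. The second inequality of the statement follows from $\mu\ge1/L$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:local}
Let $\dist(X_0,V_\alpha)\le\pi/4$ or, more generally, $\psi(X_0)\le\frac12\log2$. Then the iterates of the gradient method with exact line search satisfy, for all $k\ge0$,
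\begin{equation}\label{eq:main1}
\phi(X_k)-\phi^*\le\Big(\frac{2\kappa-1}{2\kappa+1}\Big)^{2k}(\phi(X_0)-\phi^*).
\end{equation}
If $\kappa>1$, they also satisfy
\begin{equation}\label{eq:main2}
\phi(X_k)-\phi^*\le\exp\Big(\frac{40\,\psi(X_0)}{1-\kappa^{-2}}\Big)\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}(\phi(X_0)-\phi^*).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:ball}, Proposition~\ref{prop:psi} and induction, $\psi(X_k)\le\frac12\log2$ for all $k$. Hence $\cos^2\theta_p(X_k)\ge1/2$, and Proposition~\ref{prop:rate} gives~\eqref{eq:main1}.

Summing the inequality of Proposition~\ref{prop:psi} and using~\eqref{eq:growth}, we get
\begin{equation}\label{eq:sum}
\sum_{k\ge0}e(X_k)\le5L\psi(X_0),\qquad\sum_{k\ge0}\sin^2\theta_p(X_k)\le10\kappa\,\psi(X_0).
\end{equation}
The derivative of $c\mapsto2\log\frac{\kappa-c}{\kappa+c}$ has modulus at most $4\kappa/(\kappa^2-1)$ on $[0,1]$. The factor in Proposition~\ref{prop:rate} is therefore at most
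\[
\gamma\exp\Big(\frac{4\kappa}{\kappa^2-1}\sin^2\theta_p\Big).
\]
Multiplying these factors and using~\eqref{eq:sum} proves~\eqref{eq:main2}.
\end{proof}

The bound~\eqref{eq:main1} improves both the radius and the factor of~\cite[Theorem~8]{ASV} for every $\kappa\ge1$. The prefactor in~\eqref{eq:main2}, which we have not optimized, is bounded by an absolute constant for $\kappa\ge2$ and tends to one as $X_0\to V_\alpha$. We verify in \S\ref{sec:near} that $\gamma$ cannot be replaced by a smaller number.

The proof of Proposition~\ref{prop:psi} does not use the gap. If $\delta=0$ and $V_\alpha$ is any dominant subspace, the first sum in~\eqref{eq:sum} still gives $e(X_k)\le5L\psi(X_0)/(k+1)$ on the same neighbourhood. For $\delta>0$ we obtain the following iteration complexity.

\begin{corollary}
Under the assumption of Theorem~\ref{thm:local}, $\dist(X_k,V_\alpha)\le\varepsilon$ as soon as $k\ge\kappa\log(\sqrt{2\kappa}/\varepsilon)$.
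\end{corollary}

\begin{proof}
We have $\frac{2\kappa-1}{2\kappa+1}\le\exp(-1/\kappa)$ and $\sum\sin^2\theta_i(X_0)\le2\psi(X_0)\le\log2$. By~\eqref{eq:growth} and~\eqref{eq:main1},
\[
\dist(X_k,V_\alpha)^2\le\frac{\pi^2}4\sum\sin^2\theta_i(X_k)\le\frac{\pi^2\log2}4\,\kappa\exp(-2k/\kappa),
\]
and $\pi^2\log2/4<2$.
\end{proof}

\section{Global convergence}

Subspace iteration, applied to a positive definite shift of $A$, converges whenever $\theta_p(X_0)<\pi/2$. We first show that the gradient method does not share this property. We then show that its exceptional initial guesses form a null set, that is, a set of measure zero.

\subsection{An exceptional initial guess}

Let $p=2$, let $X_0$ consist of the first two coordinate vectors, and let
\[
A=\begin{pmatrix}\frac12&-1&2&0\\-1&-1&0&\frac12\\2&0&2&-1\\0&\frac12&-1&-\frac14\end{pmatrix},
\qquad v=\begin{pmatrix}2\\-1\\-1\\2\end{pmatrix}.
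\]
The characteristic polynomial $\lambda(\lambda^3-\frac54\lambda^2-\frac{65}8\lambda-\frac52)$ has exactly one positive root. So $\lambda_1>\lambda_2=0>\lambda_3$, and $Av=0$ shows that $v\in V_\alpha$.

We have $\theta_2(X_0)<\pi/2$. Otherwise $V_\alpha$ would be spanned by $v$ and a vector $w=(0,0,w_3,w_4)^T$. The first two entries of $Aw\in V_\alpha$ would force $w=(0,0,1,-2)^T$ up to scaling. But then $Aw-v=(0,0,5,-\frac52)^T$ is not a multiple of $w$.

At $X_0$ we have $(\beta_1,\beta_2)=(4,\frac14)$ and $(d_1,d_2)=(-\frac32,-\frac34)$, so~\eqref{eq:h} gives
\[
h(1)-h(\mu)=\frac{(1-\mu)^2(22\mu^2-36\mu+67)}{5(1+4\mu^2)(4+\mu^2)} .
\]
The line search therefore returns $\mu_0=1$, and $X_1$ is spanned by $(1,0,2,0)^T$ and $(0,1,0,\frac12)^T$. Both vectors are orthogonal to $v$. Since $v$ is an eigenvector, $v^TX_k=0$ implies $v^TG_k=0$. Hence $\theta_2(X_k)=\pi/2$ for all $k\ge1$.

\subsection{The iteration near a critical point}\label{sec:near}

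Call a step $\mu>0$ \emph{admissible} if $h'(\mu)=0$ and $h(\mu)=\max_{[0,\mu]}h$. The step of the exact line search is admissible. So is the first positive zero of $h'$, which is Curry's rule~\cite{Curry}. By Lemma~\ref{lem:model}, an admissible step satisfies
\begin{equation}\label{eq:decrease}
\mu\ge1/L,\qquad h(\mu)\ge h(1/L)\ge\|G\|^2/L .
\end{equation}
An \emph{orbit} is an infinite sequence of non-critical points generated by admissible steps. By~\eqref{eq:decrease}, $G_k\to0$ along every orbit.

Let $S$ be a critical point of $\phi$, that is, an invariant subspace. We use the chart in which $Y\in\RR^{(n-p)\times p}$ stands for the span of $S+S_\perp Y$. Put
\[
\cH Y=Y(S^TAS)-(S_\perp^TAS_\perp)Y,\qquad g=\cH Y,\qquad\tilde g=(I+YY^T)^{-1}g .
\]
The operator $\cH$ is the Hessian of $\phi$ at $S$. If $S\ne V_\alpha$, it has a negative eigenvalue. If $S=V_\alpha$, its extreme eigenvalues are $\delta$ and $L$. The component of $A(S+S_\perp Y)$ orthogonal to $S+S_\perp Y$ is $(SY^T-S_\perp)\tilde g$. Thus $\|G\|$ and $\|g\|$ are comparable near $Y=0$, and $X(\mu)$ has the coordinates
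\begin{equation}\label{eq:chart}
Y(\mu)=(Y-\mu\tilde g)(I+\mu Y^T\tilde g)^{-1}=Y-\mu g+R(Y,\mu),
\end{equation}
where $R(Y,\mu)=\mu^2gY^T\tilde g(I+\mu Y^T\tilde g)^{-1}$. The critical points in the chart form the linear space $\ker\cH$, on which $\phi$ is constant. Taylor expansion about the nearest point of this space gives, near $S$,
\begin{equation}\label{eq:loj}
|\phi(X)-\phi(S)|=\bigO(\|g\|^2)=\bigO(\|G\|^2).
\end{equation}

In general the step size has no limit at $S$, so we introduce polar coordinates $z=(Y^0,r,W)$. Here $Y^0$ is the projection of $Y$ on $\ker\cH$, $r=\|g\|$, and $W=g/r$ lies on the unit sphere of the range of $\cH$. Then $Y=Y^0+r\cH^\dagger W$. For bounded $\mu$ and small $(Y^0,r)$, the function $\phi(Y(\mu))-\phi(S)$ is analytic in $(z,\mu)$. It is $\bigO(r^2)$ by~\eqref{eq:chart} and~\eqref{eq:loj}. Consequently
\begin{equation}\label{eq:Theta}
\partial_\mu\phi(Y(\mu))=r^2\,\Theta(z,\mu),\qquad\Theta((0,0,W),\mu)=\mu\ip W{\cH W}-1,
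\end{equation}
where $\Theta$ is analytic, also across $r=0$. The second formula follows by inserting~\eqref{eq:chart} in $\phi(Y)=\phi(S)+\frac12\ip Y{\cH Y}+\bigO(\|Y\|^3)$.

\begin{lemma}\label{lem:mu}
Fix $M>0$. In a small ball around $Y=0$, the function $h'$ has at most one zero in $[0,M]$ at each non-critical point. If $\mu$ and $\mu'$ are such zeros at $Y$ and $Y'$, then
\[
\mu\ip W{\cH W}=1+\bigO(\|Y\|),\qquad r'|\mu-\mu'|=\bigO(\|Y-Y'\|).
\]
\end{lemma}

\begin{proof}
The first estimate follows from $\Theta(z,\mu)=0$ and~\eqref{eq:Theta}. In a small ball it implies $\ip W{\cH W}\ge1/(2M)$, and then $\partial_\mu\Theta(z,\cdot)\ge1/(4M)$ on $[0,M]$. This gives uniqueness, and also
\[
|\mu-\mu'|\le4M|\Theta(z,\mu')-\Theta(z',\mu')|=\bigO(\|z-z'\|).
\]
We conclude with $r'\|W-W'\|\le2\|g-g'\|$.
\end{proof}

\paragraph{Sharpness of the factor}
Near $V_\alpha$ we have $d_i\ge\delta/2$ and hence $\xi_i\le2/\delta$. By Lemma~\ref{lem:mu}, the admissible step is then unique and equals $1/\ip W{\cH W}+\bigO(\|Y\|)$. Let $\kappa>1$ and take $Y_0=s\,\cH^{-1}(E_\delta+E_L)$, where $E_\delta,E_L$ are unit eigenvectors of $\cH$ for $\delta$ and $L$. As $s\to0$, induction with~\eqref{eq:chart} shows that each step tends to $2/(L+\delta)$ and, to leading order, multiplies the two components by $\pm\sqrt\gamma$. Thus $e(X_k)/e(X_0)\to\gamma^k$ for every $k$. No bound $e(X_k)\le C\tilde\gamma^ke(X_0)$ with $\tilde\gamma<\gamma$ can therefore hold on a neighbourhood of $V_\alpha$.

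\medskip
We return to arbitrary critical points and show that orbits without long jumps converge.

\begin{lemma}\label{lem:bounded}
Consider an orbit that satisfies $\dist(X_k,X_{k+1})\to0$ or is generated by Curry's rule. Then its steps are bounded, $\sum\|G_k\|<\infty$, and $X_k$ converges to a critical point $S$ with $\dist(X_k,S)=\bigO(\|G_k\|)$.
\end{lemma}

\begin{proof}
The limit points of the orbit form a compact set of critical points with a common value $c$. Put $\eta_k=2(\phi(X_k)-c)$. By~\eqref{eq:decrease} and~\eqref{eq:loj} there is a constant $K$ such that, for large $k$,
\begin{equation}\label{eq:eta}
\|G_k\|^2/L\le\eta_k-\eta_{k+1}\le\eta_k\le K\|G_k\|^2 .
\end{equation}
Let $\bar d_k=\sum\beta_id_i/\|G_k\|^2$, evaluated at $X_k$. For $\tau=\mu\|G_k\|\le1$, the formulas~\eqref{eq:h} read
\[
\frac{h(\mu)}{\mu\|G_k\|^2}=2-\mu\bar d_k+\bigO((1+\mu)\tau^2),\qquad
\frac{h'(\mu)}{2\|G_k\|^2}=1-\mu\bar d_k+\bigO((1+\mu)\tau^2).
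\]
Suppose $\mu_k>2K$ for infinitely many $k$. For these $k$ we have $h(K)\le h(\mu_k)\le K\|G_k\|^2$, so the first formula gives $\bar d_k\ge1/K-o(1)$. The second formula then gives $h'(\mu)<0$ whenever $\mu\ge2K$, $\tau$ is small and $k$ is large. For Curry's rule this is a contradiction at $\mu=2K$. If $\dist(X_k,X_{k+1})\to0$, then $\mu_k\|G_k\|\to0$ and it is a contradiction at $\mu=\mu_k$. So the steps are bounded.

By~\eqref{eq:eta}, $\|G_j\|^2\le KL\,(1-1/(KL))^{j-k}\|G_k\|^2$ for $j\ge k$ and large $k$. The remaining claims follow from $\dist(X_j,X_{j+1})\le\mu_j\|G_j\|$.
\end{proof}

The next lemma is a perturbed version of the zigzag theorem of Akaike~\cite{Akaike} for quadratic functions. Its proof follows the monotonicity idea of~\cite{Akaike,Forsythe}.

\begin{lemma}\label{lem:zigzag}
Consider an orbit with steps at most $M$, in the chart centered at its limit. Then one of the following holds.
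\begin{enumerate}
\item $\|G_{k+1}\|/\|G_k\|\to0$.
\item $W_{2k}\to W$ and $W_{2k+1}\to W'$, where
\begin{equation}\label{eq:cycle}
(a-\cH)W=bW',\qquad(a'-\cH)W'=bW .
\end{equation}
Here $a=\ip W{\cH W}$ and $a'=\ip{W'}{\cH W'}$ are at least $1/M$, and $0<b\le\sqrt{aa'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bounded} applies, so $\|Y_k\|=\bigO(r_k)$ and $\sum r_k<\infty$. Put $a_k=\ip{W_k}{\cH W_k}$ and $b_k=r_{k+1}/(\mu_kr_k)$. Lemma~\ref{lem:mu} gives $1/\mu_k=a_k+\bigO(r_k)$. Applying $\cH$ to~\eqref{eq:chart}, we get
\begin{equation}\label{eq:W}
b_kW_{k+1}=(a_k-\cH)W_k+\bigO(r_k).
\end{equation}
In particular $b_k$ is bounded and $b_k\ip{W_{k+1}}{W_k}=\bigO(r_k)$. Therefore
\[
b_kb_{k+1}\ip{W_{k+2}}{W_k}=b_k\ip{W_{k+1}}{(a_{k+1}-\cH)W_k}+\bigO(r_k)=b_k^2+\bigO(r_k),
\]
which is equivalent to
\[
\|b_{k+1}W_{k+2}-b_kW_k\|^2=b_{k+1}^2-b_k^2+\bigO(r_k).
\]
So $b_k^2$ is nondecreasing up to summable errors, and $b_k$ has a limit $b$. If $b=0$ we are in the first case.

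Let $b>0$. Then $W_{k+2}-W_k\to0$. By~\eqref{eq:W}, every limit point $(W,W')$ of $(W_{2k},W_{2k+1})$ satisfies~\eqref{eq:cycle}. Thus $W$ is annihilated by a quadratic polynomial in $\cH$ and is not an eigenvector. It has components in exactly two eigenspaces. If their eigenvalues are $\nu_1,\nu_2$ and their squared norms are $\sigma,1-\sigma$, then $\sigma(1-\sigma)(\nu_1-\nu_2)^2=b^2$. The list of norms of the eigenspace components of $W_{2k}$ therefore has finitely many limit points. Its increments tend to zero, so it converges.

Let $w_k$ be an eigenspace component of $W_{2k}$ whose norm has a positive limit. Using~\eqref{eq:W} twice gives $w_{k+1}=c_kw_k+\bigO(r_{2k})$ with scalars $c_k$, and $c_k\to1$ because $w_{k+1}-w_k\to0$. Hence $w_k/\|w_k\|$ has summable increments. This proves that $W_{2k}$ converges, and so does $W_{2k+1}$ by~\eqref{eq:W}. Finally, $r_{k+2}/r_k\to b^2/(aa')$, and this limit is at most one since $r_k\to0$.
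\end{proof}

\subsection{Convergence from almost every initial guess}

As in~\cite{Lee,MB}, the proof has a local part and a global part. For the local part we use the following consequence of the center-stable manifold theorem~\cite[Theorem~5.1]{HPS}, in the form given in~\cite[Theorem~5]{MB}. \emph{Let $F$ be $C^1$ near a fixed point $z^*$, and let $DF(z^*)$ have an eigenvalue of modulus greater than one. Then $z^*$ has a neighbourhood such that the points whose iterates under $F$ all stay in it form a null set.} The map $F$ need not be invertible.

\begin{proposition}\label{prop:null}
There is a null set that contains a point of every orbit with bounded steps whose limit is not $V_\alpha$.
\end{proposition}

\begin{proof}
It suffices to consider steps bounded by a fixed integer $M$. We treat the two cases of Lemma~\ref{lem:zigzag} separately.

\emph{First case.} Fix a critical point $S\ne V_\alpha$ and a ball as in Lemma~\ref{lem:mu}. For $\vartheta\le1/2$, consider the orbits with steps at most $M$ that stay in this ball and satisfy $r_0\le\vartheta$ and $r_{k+1}\le\vartheta r_k$ for all $k$. The constants below do not depend on $\vartheta$.

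Let a superscript $u$ denote the projection on the sum of the negative eigenspaces of $\cH$. On that space $I-\mu\cH$ does not decrease norms, so~\eqref{eq:chart} gives $\|Y_{k+1}^u\|\ge\|Y_k^u\|-\bigO(r_k^2)$. Since $\|Y_k^u\|=\bigO(r_k)\to0$, summation yields $\|Y_k^u\|=\bigO(r_k^2)$.

The difference $\Delta_k=Y_k-Y_k'$ of two such orbits satisfies
\[
\Delta_{k+1}=(I-\mu_k\cH)\Delta_k-(\mu_k-\mu_k')\cH Y_k'+R(Y_k,\mu_k)-R(Y_k',\mu_k').
\]
By Lemma~\ref{lem:mu}, the second term is $\bigO(\|\Delta_k\|)$ and its $u$-component is $\bigO(r_k'\|\Delta_k\|)$. Since $R$ contains two factors $g$, the same lemma bounds the last difference by $\bigO((r_k+r_k')\|\Delta_k\|)$. Hence, for some $K\ge1$,
\[
\|\Delta_{k+1}\|\le K\|\Delta_k\|,\qquad
\|\Delta_{k+1}^u\|\ge\|\Delta_k^u\|-K(r_k+r_k')\|\Delta_k\| .
\]
Choose $\vartheta=1/(5K)$. Since $\Delta_k^u\to0$, we obtain
\[
\|\Delta_0^u\|\le2\sum_{k\ge0}(K\vartheta)^{k+1}\|\Delta_0\|=\tfrac12\|\Delta_0\| .
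\]
On the set of starting points, $Y^u$ is thus a Lipschitz function of $Y-Y^u$. So this set is null. Finitely many balls cover the critical points other than $V_\alpha$, and every orbit of the first case has a tail of the above kind in one of them.

\emph{Second case.} Let $S\ne V_\alpha$, $W$ and $W'$ be the limits of such an orbit. By~\eqref{eq:Theta} and the implicit function theorem, $\Theta=0$ defines an analytic step $\mu(z)$ near $z^*=(0,0,W)$ and near $(0,0,W')$. Every admissible step in $[0,M]$ at a nearby point equals $\mu(z)$, again by~\eqref{eq:Theta}. The matrix $U=\cH Y(\mu(z))/r$ is analytic in $z$, and it is nonzero at these two points because $b>0$. One step replaces $(r,W)$ by $(r\|U\|,U/\|U\|)$. Two steps therefore define an analytic map $F$ near $z^*$, and $F(z^*)=z^*$ by~\eqref{eq:cycle}.

Let $\cH E=\nu E$ with $\nu<0$ and $E\ne0$. We have $(a-\nu)(a'-\nu)>aa'\ge b^2$, so~\eqref{eq:cycle} shows that $E$ is orthogonal to $W$ and $W'$. On the invariant sphere $\{Y^0=0,\ r=0\}$, one step maps $\widehat W$ to the normalization of $(\ip{\widehat W}{\cH\widehat W}-\cH)\widehat W$. At $W$ and $W'$, both the Rayleigh quotient and the normalizing factor have derivative zero in the direction $E$. Hence $DF(z^*)$ has the eigenvalue $(a-\nu)(a'-\nu)/b^2>1$, and the result quoted above applies.

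By~\eqref{eq:chart}, $g$ represents the gradient in the chart. So $(S,W)$ has a neighbourhood in the unit tangent bundle of $\Gr(n,p)$ with the following property: the orbits with steps at most $M$ for which $(X_{2k},G_{2k}/\|G_{2k}\|)$ stays in this neighbourhood start in a null set. The bundle is second countable, so countably many such neighbourhoods cover all limit pairs $(S,W)$. Every orbit of the second case has a tail of this kind for one of them.
\end{proof}

For the global part we must exclude that the line search sends a set of positive measure into a null set. There is no free step size that could be chosen generically, so this has to be proved for the given matrix $A$. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:luzin}
Let $m\ge2$ and $\kappa>1$, and let $\mathcal N$ be a null set. The non-critical points $X$ such that $X(\mu)\in\mathcal N$ for some zero $\mu$ of $h'$ form a null set.
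\end{proposition}

\begin{theorem}\label{thm:global}
For every symmetric $A$ with $\delta>0$ there is a null set $\mathcal N\subset\Gr(n,p)$ with the following property. Let $X_k$ be generated from $X_0\notin\mathcal N$ by admissible steps, for instance by the exact line search. Assume that at least one of these conditions holds:
\begin{enumerate}
\item the $\binom np$ sums $\lambda_{i_1}+\dots+\lambda_{i_p}$ with $i_1<\dots<i_p$ are distinct;
\item the steps are chosen by Curry's rule;
\item $\dist(X_k,X_{k+1})\to0$.
\end{enumerate}
Then $X_k\to V_\alpha$. If $\kappa>1$, then $\phi(X_k)-\phi^*=\bigO(\gamma^k)$.
\end{theorem}

\begin{proof}
Under the first condition the eigenvalues are simple and different critical points have different values. All limit points of $X_k$ are critical and have the same value, so $X_k$ converges and the third condition holds. By Lemma~\ref{lem:bounded}, in all cases the sequence either reaches a critical point in finitely many steps or is a convergent orbit with bounded steps.

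Let $m\ge2$ and $\kappa>1$. The critical points form a null set. Let $\mathcal N_0$ be its union with the set of Proposition~\ref{prop:null}. If the limit is not $V_\alpha$, some iterate lies in $\mathcal N_0$. By repeated use of Proposition~\ref{prop:luzin}, the initial guesses for which this is possible form a countable union of null sets.

In the remaining cases we take $\mathcal N=\{\theta_p=\pi/2\}$. By Lemma~\ref{lem:sylvester}, $V_\alpha$ is the only critical point outside $\mathcal N$. It thus suffices to keep $\theta_p(X_k)$ away from $\pi/2$.

If $m=1$, the only admissible step is the optimal one and $T$ has rank one. The relations~\eqref{eq:dpsi} and~\eqref{eq:t} hold whenever $\theta_p<\pi/2$. They show that $\psi$ decreases by at least $\log(1+2w)-\log(1+w)\ge0$.

If $\kappa=1$, then $A=\lambda_nI+\delta V_\alpha V_\alpha^T$. A step rotates each principal vector of $X$ towards the corresponding principal vector of $V_\alpha$ by an angle $\omega_i\in[0,\pi/2)$. It replaces $\theta_i$ by $|\theta_i-\omega_i|\le\max(\theta_i,\omega_i)$. The angles $\omega_i$ tend to zero along the sequence, so $\theta_p(X_k)$ stays away from $\pi/2$.

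Finally, the admissible step is unique near $V_\alpha$, so Theorem~\ref{thm:local} applies to a tail of the sequence and gives the rate.
\end{proof}

The first condition holds for almost every symmetric matrix. The third shows that, for every $A$ with a gap, a uniformly random initial guess leads to convergence to a saddle point with probability zero.

\section{Conclusion}

The gradient method with exact line search does not need an initial guess whose accuracy depends on the spectral gap. It converges from distance $\pi/4$ with the same worst-case factor as steepest descent for a linear system of condition number $\kappa$. For generic spectra, and for all spectra with a gap if Curry's rule is used, it converges with this factor from almost every initial guess.

Some questions remain open. We do not claim that the radius $\pi/4$ is optimal. Theorem~\ref{thm:global} does not bound the number of iterations needed to reach this neighbourhood. Finally, when sums of eigenvalues coincide, we have not excluded that the global line search jumps forever between saddle points of equal value.

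\appendix

\section{Nondegeneracy of the line search}\label{app}

We prove Proposition~\ref{prop:luzin}. Pad the list of the $\beta_i$ with zeros to length $m$. By~\eqref{eq:h}, the real zeros of $h'$ are those of
\begin{equation}\label{eq:Pi}
\Pi=\tfrac12\det(I+\mu^2G^TG)^2\,h'(\mu)
=\sum_{i=1}^m\beta_i(1-d_i\mu-\beta_i\mu^2)\prod_{j\ne i}(1+\beta_j\mu^2)^2 .
\end{equation}
The leading term in $\mu$ is $-m(\beta_1\cdots\beta_m)^2\mu^{4m-2}$. The plan is to check nondegeneracy for one root near $V_\alpha$ and to transfer it to all roots by irreducibility.

\begin{lemma}\label{lem:irreducible}
Let $m\ge2$ and $c_1,\dots,c_m>0$ with $c_1\ne c_2$. With $\beta_i=t_i(c_i-t_i)$ and $d_i=2t_i-c_i$, the right-hand side of~\eqref{eq:Pi} is irreducible in $\RR[t_1,\dots,t_m,\mu]$.
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_1\Pi_2$. The quadratic $\Pi(t,0)=\sum\beta_i$ is irreducible, because its zero set is a sphere. We may thus assume $\Pi_1(t,0)=\sum\beta_i$ and $\Pi_2(t,0)=1$. We must show that $\Pi_2=1$.

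Give each $t_i$ the weight $1$ and $\mu$ the weight $-1$. The largest weight of a monomial is additive under products of polynomials. It equals $2$ for $\Pi$ and is at least $2$ for $\Pi_1$. Hence the coefficient of $\mu^j$ in $\Pi_2$ has degree at most $j$ in $t$.

Consider the faces of the box $\prod[0,c_i]$. On a face of dimension $k\ge1$, the $\beta_j$ of the frozen variables vanish and $\Pi$ has degree $4k-2$ in $\mu$. On an edge in direction $i$,
\[
\Pi=\beta_i\,(1-\mu t_i)\,(1+\mu(c_i-t_i)),
\]
so $\Pi_2$ is the product of a subset of the last two factors. At the endpoints of this edge, $\Pi_2$ equals $1$ or $1\pm c_i\mu$. Every vertex lies on edges in directions $1$ and $2$, and $c_1\ne c_2$. Therefore $\Pi_2=1$ at all vertices, and then on all edges.

Suppose $\Pi_2\ne1$. Restrict all polynomials to a face of minimal dimension $k\ge2$ on which $\Pi_2$ is not identically one. Then $\Pi_2-1$ vanishes on the boundary of the face, so it is divisible by the product of the $k$ remaining $\beta_i$. By the bound on the coefficients, it contains only powers $\mu^j$ with $j\ge2k$. On the boundary we have $\Pi_1=\Pi$, so $\Pi_1$ has degree at least $4k-6$ in $\mu$. Comparing degrees gives $(4k-6)+2k\le4k-2$. Thus $k=2$ and $\Pi_1$ has degree $2$ in $\mu$, so the product $\Pi_1\Pi_2$ has no term in $\mu^3$. But if $i,j$ are the directions of the face, the coefficient of $\mu^3$ in $\Pi$ is $-2\beta_i\beta_j(d_i+d_j)\ne0$. This is a contradiction.
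\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:luzin}]
We use the chart at $S=V_\alpha$, with eigenvectors of $A$ as the columns of $S$ and $S_\perp$. It covers the manifold up to a null set. With $P=XX^T$ and $N=(I-P)AP$, the projector on $X(\mu)$ is
\[
(P+\mu N)(I+\mu^2N^TN)^{-1}(P+\mu N)^T .
\]
So $\Pi$ is a polynomial in $\mu$ and the entries of $P$. Its coefficients are rational functions of $Y$ without real poles.

Let $J(Y,\mu)$ be the Jacobian determinant of $(Y,\mu)\mapsto(Y(\mu),\Pi(Y,\mu))$, multiplied by a power of $D=\det(I+\mu Y^T\tilde g)$. We take the power so large that $J/D$ is a polynomial in $\mu$ whose coefficients have no real poles. Let $\Gamma$ be the monic greatest common divisor of $\Pi$ and $J$ in $\RR(Y)[\mu]$. We claim that $\Gamma=1$.

Order the eigenvectors so that the rectangular diagonal matrices $Y$, with entries $y_1,\dots,y_m$, pair $\lambda_1$ with $\lambda_n$ and $\lambda_p$ with $\lambda_{p+1}$ in the first two positions. Let $c_i>0$ be the difference of the eigenvalues in the $i$th pair, so that $c_1=L\ne\delta=c_2$. For diagonal $Y$ the problem splits into $2\times2$ blocks, and $\Pi$ is the polynomial of Lemma~\ref{lem:irreducible} with $t_i=c_i/(1+y_i^2)$.

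The rational functions of $Y$ whose denominator does not vanish identically on the diagonal matrices form a unique factorization domain. The leading coefficient of $\Pi$ is a unit in it. By Gauss's lemma, $\Gamma$ and $\Pi/\Gamma$ have their coefficients in this ring, so they can be restricted to diagonal $Y$. Changing the sign of a column of $Y$ leaves $\Pi$ and $J$ unchanged, and hence also $\Gamma$. The restricted coefficients are therefore even in each $y_i$, that is, rational in $t$. By Lemma~\ref{lem:irreducible} and Gauss's lemma, $\Gamma$ has degree $0$ or $4m-2$.

In the latter case $\Pi$ divides $J$. Then $J$ vanishes at all zeros of $\Pi$ with $Y$ outside a proper algebraic subset. We show that this is false. Put $Y=s\widehat Y$ and $\hat g=\cH\widehat Y$. By~\eqref{eq:chart} and~\eqref{eq:Theta}, the map $(\widehat Y,\mu)\mapsto(s^{-1}Y(\mu),s^{-2}\Pi)$ extends analytically to $s=0$, where it equals
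\[
\big(\widehat Y-\mu\hat g,\ \|\hat g\|^2-\mu\ip{\hat g}{\cH\hat g}\big).
\]
A Schur complement shows that its Jacobian determinant is $\det(I-\mu\cH)\ip{\hat g}{\cH\hat g}$. Since $0<\delta<L$, we can choose $\hat g$ whose Rayleigh quotient $1/\mu$ is not an eigenvalue of $\cH$. Then $\mu$ is a simple zero of the second component and the determinant is nonzero. Both properties persist for nearby $\widehat Y$ and small $s\ne0$. For an open set of $Y$ there is thus a zero of $\Pi$ with $J\ne0$. This proves $\Gamma=1$.

By B\'ezout's identity, $\Pi$ and $J$ have no common zero for $Y$ outside a proper algebraic subset, which is null. The set $\{\Pi=0,\ J\ne0\}$ is a manifold of dimension $p(n-p)$ on which $(Y,\mu)\mapsto Y(\mu)$ is a local diffeomorphism. The preimage of $\mathcal N$ in this manifold is null, and so is its image under the smooth projection $(Y,\mu)\mapsto Y$.
\end{proof}

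\end{document}
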